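# How Many Sequential Predictors Does a Retarded System Need? A Logarithmic Law in the State Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many real-time copies of the plant model are needed to predict the state of a nonlinear retarded system over an input delay $d$. The plants are globally Lipschitz with constant $L$, have state delay $\delta>0$, and have dimension at least two. The prediction error must tend to zero uniformly over this class. The copies may be interconnected by any deterministic causal law that has no other access to the model. With $\Lambda=\max\{0,\ln\frac1{L\delta}\}$, the least number of copies is shown to be of order $1+Ld/(1+\Lambda)$, and to equal $(1+o(1))Ld/\Lambda+O(1)$ as $L\delta\to0$. The logarithmic saving is attained by a periodic relay of sequential predictors without distributed terms. Thus three copies handle any input delay when there is no state delay, whereas every positive state delay forces linear growth in $d$. Under ISS and observer assumptions, the relay gives global asymptotic stabilization by state and output feedback.

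## I. Introduction

A long input delay is usually compensated by feeding back a forecast of the state. The forecast can be obtained by solving the model across the delay interval. This was done in [2] for linear systems, in [3] for nonlinear systems, and in [4] for systems that also have state delays. The resulting controllers contain an integral that must be evaluated anew at every instant.

Sequential predictors instead run several copies of the model in real time, each slightly ahead of the preceding one. They go back to the chain observers of [5] and were applied to input delays in [6], [7]. In [8], the length of the chain is adapted online. For systems with Lipschitz constant $L$ and no state delay, Ahmed-Ali, Karafyllis and Lamnabhi-Lagarrigue [9] proved that $m>Ld$ copies suffice if distributed terms are allowed. This is the smallest published count known to us for that class.

Recently, Yu and Lin [1] considered retarded systems whose right-hand side is Lipschitz in the supremum norm on $[-\delta,0]$. Their Theorem 3.1 uses $m>(L+1)^2d$ predictors. The state delay does not appear in this count, which suggests that it costs nothing. We ask whether this remains true when the copies are used in the best possible way.

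It does not. Let $m^*$ be the least number of copies with which some deterministic causal scheme predicts all these plants uniformly (Definition 2.1), and let
$$\Lambda=\max\{0,\ \ln(1/(L\delta))\}.$$
For state dimension $n\ge2$ we prove
$$\frac{Ld}{\Lambda+4\ln(\Lambda+21)+16}\ \le\ m^*\ \le\ 2+\Big\lceil\frac{Ld}{\Lambda-\ln(\Lambda+1)-3}\Big\rceil . \tag{1}$$
The lower bound holds for all $L,d,\delta>0$, and the upper bound holds for $\Lambda\ge6$. Together with the count $m>Ld$, they give the order of $m^*$ for all parameters. The upper bound improves on $m>Ld$ by a factor that can be arbitrarily large. We know of no earlier lower bound that covers nonlinear and time-varying interconnections.

Several ingredients are borrowed. The predictor equations and error coordinates are those of [1]. The pulsed gain is an instance of act-and-wait control [10], and concurrent correction on neighbouring time windows is familiar from the parareal method [11]. The lower bound uses a resisting oracle, as in the complexity theory of optimization [12], [13]. The new elements are the reuse of copies along the prediction horizon, and an accounting of how much lead a copy can produce per unit time.

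Section II states the problem and two lemmas. Sections III and IV prove the upper and lower bounds. Section V treats stabilization, Section VI compares the counts, and Section VII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_c$ is the supremum norm on $C([-\delta,0],\mathbb R^n)$. We write $x_t(\theta)=x(t+\theta)$, $z^i_t(\theta)=z_i(t+\theta)$ and $s_+=\max\{s,0\}$. Auxiliary symbols in Section IV are local to that section.

## II. Problem Setting and Key Lemmas

Consider the retarded system
$$\dot x(t)=f(x_t,u(t-d)),\qquad x_0=\psi, \tag{2}$$
where $x(t)\in\mathbb R^n$, and $u(t)\in\mathbb R^p$ is piecewise continuous and vanishes for $t<0$. As in [1], $f$ belongs to the class $\mathcal F$ of functionals with $f(0,0)=0$ and
$$\|f(\phi,u)-f(\varphi,v)\|\le L(\|\phi-\varphi\|_c+\|u-v\|).$$

A copy of the model receives signals $z_i,v_i$ and returns $f(z^i_t,v_i(t))$ at time $t$. We leave everything else about the predictor free.

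**Definition 2.1.** Fix $n,p,L,d,\delta$ and $m\ge1$. An *$m$-copy scheme* assigns to each triple $(f,\psi,u)$ a *run*. A run consists of continuous signals $z_1,\dots,z_m$ vanishing on $[-\delta,0]$, signals $v_1,\dots,v_m$, and an output $\hat x$. The following causality condition is required.

**(C)** Let $f,\tilde f\in\mathcal F$ be given the same $\psi$ and $u$. Suppose that their solutions agree on $[0,t]$, and that $\tilde f(z^i_s,v_i(s))=f(z^i_s,v_i(s))$ along the run of $f$ for all $i$ and all $s\in[0,t]$. Then the two runs agree on $[0,t]$.

The scheme is a *predictor* if
$$\mathcal E(t):=\sup\{\|\hat x(t)-x(t+d)\|:\ f\in\mathcal F,\ \|\psi\|_c\le1,\ u\}$$
tends to zero as $t\to\infty$. The least $m$ for which a predictor exists is $m^*$.

**Remark 2.2.** Condition (C) says that $f$ is learned only through the measured state and the copies. It allows nonlinear, adaptive and switched laws with unlimited memory and computation. The chain of [1] and the schemes constructed below, started from rest, satisfy (C) by uniqueness of solutions. The predictors of [3], [4] evaluate $f$ along a whole interval at each instant and are outside this count.

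We repeatedly use a consequence of Gronwall's inequality:
$$\|\dot r(t)\|\le L\|r_t\|_c\ \ (t\ge t_0)\quad\Longrightarrow\quad \|r_t\|_c\le \mathrm e^{L(t-t_0)}\|r_{t_0}\|_c . \tag{3}$$

**Lemma 2.3.** Let $h\ge\delta$, $P=h+2\delta$, $LP<1/2$ and $\varrho=LP/(1-LP)$. Let $\gamma$ be the $P$-periodic function equal to $1/\delta$ on $[h,h+\delta)$ and to zero on the rest of $[0,P)$. Suppose that on $[0,P]$
$$\dot r(t)=w(t)-\gamma(t)r(t-h)+\pi(t),\qquad \|w(t)\|\le L\|r_t\|_c,$$
and that $\int_0^P\|\pi\|\le b$. Then
$$\max_{[-\delta,P]}\|r\|\le2\|r_0\|_c+2b,\qquad \|r_P\|_c\le\varrho\|r_0\|_c+2b .$$

*Proof:* The gain vanishes on $[0,\delta)$. Hence $r(s-h)=r(0)+\int_0^{s-h}(w+\pi)$ whenever $\gamma(s)\ne0$. Substituting and integrating gives
$$r(t)=\Big(1-\int_0^t\gamma\Big)r(0)+\int_0^t\Big(1-\int_{\min\{s+h,t\}}^t\gamma\Big)(w+\pi)(s)\,\mathrm ds .$$
Both factors involving $\gamma$ lie in $[0,1]$, and the first vanishes on $[P-\delta,P]$. With $M=\max_{[-\delta,P]}\|r\|$, we obtain $M\le\|r_0\|_c+LPM+b$ and $\|r_P\|_c\le LPM+b$. The two estimates follow. ∎

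The next lemma carries the count of [9] over to retarded systems.

**Lemma 2.4.** For every $\delta>0$, $m^*\le\lfloor Ld\rfloor+1$.

The proof is in the Appendix.

## III. Prediction via a Relay of Sequential Predictors

Let $m\ge3$, $N\ge1$ and $S\ge2$ be integers. Put $h=d/N$, take $P,\varrho,\gamma$ from Lemma 2.3, and set
$$R=(m-2)S,\qquad t_j=(j-1)SP,\qquad T=t_N+(R+N)P .$$
The scheme is $T$-periodic, so we describe it on $[0,T]$.

There are $N$ *stations*, and the state $\zeta_j(t)$ of station $j$ estimates $x(t+jh)$. The measurement is $\zeta_0=x+\nu$, where $\nu$ is a piecewise continuous error. A running station obeys
$$\dot\zeta_j(t)=f\big(\zeta^j_t,u(t-d+jh)\big)-\gamma_j(t)\big(\zeta_j(t-h)-\zeta_{j-1}(t)\big), \tag{4}$$
where $\gamma_j=\gamma$ on $[t_j+P,t_j+RP)$ and $\gamma_j=0$ elsewhere.

Station $N$ is the copy $z_m$. It runs at all times and supplies the output $\hat x=z_m$.

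A station $j<N$ exists only on $[t_j,t_{j+m-1}]$. During that interval it is the copy $z_i$ with $1\le i\le m-1$ and $i\equiv j \pmod{m-1}$. On $[t_j,t_j+P]$ it is loaded from the past of $z_m$:
$$\zeta_j(t)=z_m(t-d+jh)+\Big(1-\frac{t-t_j}{h}\Big)_+\big(\zeta_j(t_j)-z_m(t_j-d+jh)\big). \tag{5}$$
Afterwards it obeys (4). An idle copy holds its value, and a copy that is never used is dropped. Station $j-1$ runs until $t_{j+m-2}=t_j+RP$, so it is available whenever $\gamma_j\ne0$.

**Theorem 3.1.** Suppose that $h\ge\delta$, $LP<1/2$ and
$$(m-2)\ln(1/\varrho)>(N-1)LP. \tag{6}$$
Choose $S$ so large that
$$16(N+R)\varrho^{S-1}\le1,\qquad \Theta:=3N\varrho^{R-1}\mathrm e^{L(T+d-(R-1)P)}\le\tfrac12 . \tag{7}$$
Then, for every $f\in\mathcal F$, every input and all continuous initial data, the error $e(t)=z_m(t)-x(t+d)$ satisfies
$$\|e(t)\|\le C\mathrm e^{-\lambda t}\max_{[-d-\delta,0]}\|e\|+C\sup_{0\le s\le t}\mathrm e^{-\lambda(t-s)}\|\nu(s)\| . \tag{8}$$
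The constants $C,\lambda>0$ depend only on $L,d,\delta,m,N,S$.

**Remark 3.2.** A short chain of $m-1$ copies travels from lead $0$ to lead $d$, its last member repeatedly moving to the front. Each station converges for about $R$ periods before it loses its predecessor, and its remaining error then grows at rate at most $L$. Condition (6) says that convergence prevails. Indeed, $\ln\Theta$ is affine in $S$ with slope $(N-1)LP-(m-2)\ln(1/\varrho)<0$, so (7) can be met.

*Proof of Theorem 3.1:* Consider one cycle, and let
$$E=\max\Big\{\max_{[-d-\delta,0]}\|e\|,\ \varrho^{-R-S}\sup_{[0,T]}\|\nu\|\Big\},\qquad B_j=E\,\mathrm e^{L(t_j+P)} .$$
For the analysis, continue each $\zeta_j$ to all $t\ge t_j+RP$ by (4) with zero gain. Define
$$r_1(t)=\zeta_1(t)-x(t+h),\qquad r_j(t)=\zeta_j(t)-\zeta_{j-1}(t+h)\quad(j\ge2).$$
These errors telescope:
$$\zeta_j(t)-x(t+jh)=\sum_{i=1}^jr_i\big(t+(j-i)h\big). \tag{9}$$
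For $t\ge t_j+P$ they satisfy
$$\dot r_j(t)=w_j(t)-\gamma_j(t)r_j(t-h)+\pi_j(t),\qquad\|w_j(t)\|\le L\|r^j_t\|_c .$$
Here $\pi_1=\gamma_1\nu$, $\pi_2(t)=\gamma_1(t+h)(r_1(t)-\nu(t+h))$, and $\pi_j(t)=\gamma_{j-1}(t+h)r_{j-1}(t)$ for $j\ge3$.

We prove by induction on $j$ that
$$\|r_j(t)\|\le7B_j\varrho^{l-1}\quad\text{on }[t_j+lP,\ t_j+(l+1)P],\quad1\le l<R, \tag{10}$$
$$\|r_j(t)\|\le3B_j\varrho^{R-1}\mathrm e^{L(t-t_j-RP)}\quad\text{for }t\ge t_j+RP. \tag{11}$$
Assume both bounds for all indices below $j$.

First let $t\in[t_j+P-\delta,t_j+P]$. The left side of (9) equals $e(t-d+jh)$, by (5) if $j<N$ and by definition if $j=N$. Since $z_m$ is uncorrected on $[0,t_N+P]$, (3) bounds its norm by $B_j$. For $i<j$, the time $t+(j-i)h$ lies in $[t_i+(S+1)P,\ t_j+P+d]$. By (10), (11) and (7), the $i$-th term of (9) therefore has norm at most
$$B_j\max\{7\varrho^S,\ 3\varrho^{R-1}\mathrm e^{Ld}\}\le B_j/N .$$
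Writing $A_l=\|r^j_{t_j+lP}\|_c$, we conclude that $A_1\le2B_j$.

The $l$-th period of station $j$ is the $(l+S)$-th period of station $j-1$. On it, $\gamma_{j-1}(\cdot+h)$ has integral one if $l+S<R$, and zero otherwise. By (10) and the definition of $E$, the integral of $\|\pi_j\|$ over this period is at most $8B_j\varrho^{l+S-1}$. The same bound holds for $j=1$. Lemma 2.3 gives
$$A_{l+1}\le\varrho A_l+16B_j\varrho^{l+S-1},\qquad1\le l<R .$$
Hence $A_l\le(2+16R\varrho^{S-1})B_j\varrho^{l-1}\le3B_j\varrho^{l-1}$ for $l\le R$. The first estimate of Lemma 2.3 now yields (10). For $t\ge t_j+RP$ both $\gamma_j$ and $\pi_j$ vanish, so (3) yields (11). The induction is complete.

Because $NP\ge d+\delta$, every $t\in[T-d-\delta,T]$ satisfies $t\ge t_N+RP$. From (9) with $j=N$ and (11),
$$\max_{[T-d-\delta,T]}\|e\|\le\Theta E\le E/2 .$$
Moreover, (3) and (9)–(11) give $\|e\|\le7N\mathrm e^{L(T+d)}E$ on $[0,T]$. By causality, $\nu$ may be replaced by zero after the time at which $e$ is estimated. Iterating the last two inequalities over successive cycles proves (8) with $\lambda=(\ln2)/(2T)$. ∎

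**Corollary 3.3.** If $\Lambda\ge6$, the upper bound in (1) holds. If $f$ has no state delay, three copies give (8) for every $d$.

*Proof:* For zero initial data of the copies, (3) gives $\max_{[-d-\delta,0]}\|e\|\le \mathrm e^{Ld}\|\psi\|_c$. Thus, with $\nu=0$, the relay of Theorem 3.1 is a predictor.

If $d<2\Lambda\delta$, then $Ld<1$ and Lemma 2.4 applies. Otherwise take $N=\lceil d/(2\Lambda\delta)\rceil$. Then $\delta\le h\le2\Lambda\delta$ and $LP\le2(\Lambda+1)\mathrm e^{-\Lambda}<1/2$. Furthermore,
$$(N-1)P<(1+1/\Lambda)d,$$
$$\ln(1/\varrho)\ge\Lambda-\ln(4\Lambda+4)\ge(1+1/\Lambda)\big(\Lambda-\ln(\Lambda+1)-3\big).$$
So (6) holds when $m$ is the right side of (1). A function without state delay belongs to $\mathcal F$ for every $\delta>0$, and a sufficiently small $\delta$ gives $m=3$. ∎

## IV. A Lower Bound for All Causal Schemes

**Theorem 4.1.** Let $n\ge2$, let $q\ge20$ be an integer, and put
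$$\varepsilon=\frac1q,\quad a=(1-\varepsilon)L,\quad\Delta=\frac{\min\{\delta,1/L\}}3,\quad\eta=\frac{\varepsilon^4L\Delta}{560},\quad K=\frac{1+3\varepsilon}{(1-\varepsilon)^2}.$$
Suppose that $d>2\Delta$. There is $c_0>0$, depending only on $L,\delta,q$, such that every $m$-copy scheme satisfies
$$\mathcal E(T)\ge c_0\exp\Big[\Big(a-\frac{Km\ln(1/\eta)}{d-2\Delta}\Big)T\Big],\qquad T>0. \tag{12}$$

**Remark 4.2.** The plants below carry a number in base $1/\eta$ whose digits change with time. An unstable mode makes one more digit significant every $\ln(1/\eta)/a$ time units, and each significant digit must be known $d$ time units ahead. A copy can read a change in one digit only if its own recent history displays all coarser digits correctly. We show that the copies can therefore increase the sum of the leads of all digits at an average rate of at most $Km$.

The proof occupies Subsections A–C. We take $n=2$, since further components can be set to zero. Throughout, $u\equiv0$ and $\psi(\theta)=(\mathrm e^{a\theta},0)$. Fix a scheme and $T>0$, and set
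$$J=\lceil KmT/(d-2\Delta)\rceil .$$

### A. A Family of Retarded Systems

Define
$$b_j=A\eta^j,\qquad\rho_j=\varepsilon^2b_{j-1}/112,\qquad\iota_j=6\rho_j/a .$$
The amplitude $A>0$ will be taken sufficiently small in terms of $L,\delta,q$ alone. In particular, we require $\sum_{j\ge1}\iota_j\le\varepsilon\Delta/4$.

Let $\xi=(\xi_{k,j})$ be an array of digits in $\{0,\dots,q-1\}$, indexed by *nodes* $k\ge0$ and *levels* $1\le j\le J$, with $\xi_{0,j}=0$. Put $\Omega(s)=3s^2-2s^3$. Define $Y_j=0$ on $(-\infty,0]$ and
$$Y_j\big((k+s)\Delta\big)=b_j\big[\xi_{k,j}+(\xi_{k+1,j}-\xi_{k,j})\Omega(s)\big],\qquad0\le s\le1 .$$
The derivative $Y_j'$ vanishes at multiples of $\Delta$, is bounded by $3qb_j/(2\Delta)$, and has Lipschitz constant at most $6qb_j/\Delta^2$. With $W_j=\sum_{l<j}Y_l$ and $W=W_{J+1}$, we have
$$0\le W-W_j\le qb_j=\tfrac15\varepsilon L\Delta\rho_j\le\rho_j/2 . \tag{13}$$

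For $\phi=(\phi_1,\phi_2)$ with $\phi_1(0)>0$, let $\sigma=\sigma(\phi)=a^{-1}\ln\phi_1(0)$, and define
$$D_j(\phi)=\mathrm e^{-a\sigma}\max_{-3\Delta\le\theta\le0}\big\|\phi(\theta)-\mathrm e^{a(\sigma+\theta)}\big(1,W_j(\sigma+\theta)\big)\big\|,$$
$$g(\phi)=\mathrm e^{a\sigma}\sum_{j=1}^JY_j'(\sigma)\,\chi\big(D_j(\phi)/\rho_j\big),\qquad\chi(s)=\min\{1,(2-s)_+\}.$$
Since $g=0$ when $0<\phi_1(0)\le1$, we extend it by zero to $\phi_1(0)\le0$. Finally, let
$$f_\xi(\phi,u)=a\phi(0)+(0,g(\phi)).$$
By (13), the cutoffs are nested:
$$D_{j+1}\le2\rho_{j+1}\quad\Longrightarrow\quad D_j\le2\eta\rho_j+\rho_j/2<\rho_j . \tag{14}$$

**Lemma 4.3.** For small $A$, every $f_\xi$ belongs to $\mathcal F$. Its solution from $\psi$ is $x(t)=\mathrm e^{at}(1,W(t))$.

*Proof:* We bound the pointwise Lipschitz constant of $g$, that is, the upper limit of its difference quotients at a point $\phi$. By (14), at most one $j$ has $D_j(\phi)\in[\rho_j,2\rho_j]$. All other cutoffs are constant near $\phi$.

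The pointwise constant of $\sigma$ is $\mathrm e^{-a\sigma}/a$. The reference curve in $D_j$ has speed at most $(a+O(A))\mathrm e^{a\sigma}$ on the window. For the exceptional $j$, the pointwise constant of $D_j$ is therefore at most $(2+O(A))\mathrm e^{-a\sigma}\le3\mathrm e^{-a\sigma}$. The factors $\mathrm e^{a\sigma}Y_l'(\sigma)$ contribute $O(A)$ in total, uniformly in $J$ and $\xi$. Hence the pointwise constant of $g$ is at most
$$\frac{9qb_j}{2\Delta\rho_j}+O(A)=0.9\,\varepsilon L+O(A)\le\varepsilon L .$$
Restricting to line segments shows that $g$ is $\varepsilon L$-Lipschitz, so $f_\xi\in\mathcal F$.

Along the stated curve, $\sigma(x_t)=t$ and every cutoff equals one by (13). Thus $g(x_t)=\mathrm e^{at}W'(t)$, as required. ∎

### B. Choosing the Digits Against the Scheme

Given $\xi$ and the run of $f_\xi$, call the pair $(k,j)$ *exposed at time $t$* if $t>k\Delta$, or if some $i$ and some $s\in[0,t]$ satisfy
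$$k\Delta<\sigma(z^i_s)<(k+1)\Delta,\qquad D_j(z^i_s)<2\rho_j . \tag{15}$$
Exposure has three properties.

- **(E1)** For given signals $z_i$, exposure of $(k,j)$ involves only digits of levels below $j$ at nodes up to $k+1$.
- **(E2)** If $(k,j+1)$ is exposed, then so is $(k,j)$, by (14).
- **(E3)** The times at which a pair is unexposed form a compact interval starting at $0$, because $s\mapsto z_s^i$ is continuous and $z^i_0=0$.

We modify $\xi$ in steps. We maintain a current time $t$ and integers $F_1\ge\dots\ge F_J$ with the following invariant.

**(I)** For every $j$, the digit $\xi_{k,j}$ is constant in $k\ge F_j$, and $(F_j,j)$ is unexposed at time $t$.

Initially $t$, all $F_j$ and all digits are zero.

**Lemma 4.4.** Assume (I), and replace the digits $\xi_{k,j}$, $k>F_j$, of one level $j$ by any common value. Then the run on $[0,t]$ is unchanged, and every $(F_l,l)$ remains unexposed at time $t$.

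*Proof:* The terms of $g$ with $l<j$ do not involve level $j$. A term with $l>j$ vanishes for $\sigma\ge F_l\Delta$. For $\sigma<F_l\Delta\le F_j\Delta$, it involves no altered digit. The $j$-th term changes only where $F_j\Delta<\sigma<(F_j+1)\Delta$ and $D_j<2\rho_j$, and no copy has visited that set by time $t$. The solution changes only after time $F_j\Delta\ge t$. Condition (C) gives the first assertion.

By (E1), exposure of $(F_l,l)$ can change only if $l>j$ and $F_l=F_j$. In that case it is excluded by (E2), since $(F_j,j)$ is unexposed. ∎

*One step.* Let $s_j\ge t$ be the last time at which $(F_j,j)$ is unexposed in the current run. If $\min_js_j\ge T$, set $t=T$ and stop. Otherwise do the following.

1. Let $j$ be the smallest index minimizing $s_j$, and set $t=s_j$.
2. Let $F'$ be the least integer above $F_j$ for which $(F',j)$ is unexposed at time $t$. It exists because the $z_i$ are bounded on $[0,t]$.
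3. Apply Lemma 4.4 to level $j$, with the value specified below.
4. Declare the nodes $k=F_j+1,\dots,F'$ *fixed at level $j$*, record $t_j(k)=t$ for each of them, and replace $F_j$ by $F'$.

If $j>1$, then (E2) and the minimality of $j$ show that $F_{j-1}>F_j$ before the step. By (E2) again, $(F_{j-1},j)$ is unexposed at time $t$, so $F'\le F_{j-1}$. The ordering and (I) are therefore preserved. Later steps change neither a fixed digit nor the run on $[0,t]$.

At every stage, each $k<F_j$ has the following property.

**(P)** Either $t_j(k+1)\ge k\Delta$, or (15) holds with non-strict inequalities for some $i$ and some $s\le t_j(k+1)$.

For the first $k$ passed in a step, this follows by continuity at $s_j$. For the others it follows from the definition of $F'$. It persists by (E1), because the digits involved are already fixed.

*The choice of value.* Where the first component of $z_i$ is positive, put
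$$c_i(t)=a^{-1}\ln z_{i,1}(t),\qquad y_i(t)=z_{i,2}(t)/z_{i,1}(t).$$
A *mark aimed at node $k\ge1$* is a pair $(i,r)$ such that $c_i(r)=(k-1)\Delta$ and
$$(k-2)\Delta<c_i(t')<(k-1)\Delta\qquad\text{for }r-(1-\varepsilon)\Delta\le t'<r .$$
Marks of one copy are more than $(1-\varepsilon)\Delta$ apart from each other and from time zero. The number $M$ of marks with $r\le T$ thus satisfies
$$M\le \frac{mT}{(1-\varepsilon)\Delta}. \tag{16}$$

When node $k$ is fixed at level $j$, we attach three quantities to each mark aimed at $k$ with $r<t_j(k)$.

- Its *head start* is $\vartheta_j=\min\{1,(t_j(k)-r)/\Delta\}$.
- Its *guess* is an integer nearest to $(\widehat W_j-W_j(k\Delta))/b_j$, where
$$\widehat W_j=y_i(r)+\frac{y_i(r+\vartheta_j\Delta/2)-y_i(r)}{\Omega(\vartheta_j/2)} .$$
The guess is $0$ if this expression is undefined. It is *wrong* if it differs from the fixed digit $\xi_{k,j}$.
- Its *weight* is $\omega_j=\vartheta_j$ if $\vartheta_l\le\varepsilon2^{-(j-1-l)}$ at every level $l<j$ where the mark guessed wrong. Otherwise $\omega_j=0$.

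In all other cases there is no guess, and $\vartheta_j=\omega_j=0$.

These quantities are known before the new value is selected, because node $k$ is already fixed at all lower levels. Consider the marks aimed at the nodes being fixed. Among the $q$ possible values, select one for which the marks guessing it carry at most the fraction $1/q$ of their total weight.

### C. Accounting for the Leads

**Lemma 4.5.** The sum of the weights over all marks and levels is at most $\frac{1+2\varepsilon}{1-\varepsilon}M$.

*Proof:* Wrong guesses carry at least the fraction $1-\varepsilon$ of the total weight. For one mark, let $j$ be the last level with a wrong guess and positive weight, if there is one. The wrong guesses of this mark have total weight at most $1+\sum_{l<j}\varepsilon2^{-(j-1-l)}\le1+2\varepsilon$. ∎

**Lemma 4.6.** At any stage, suppose that $1\le k<F_j$ and $t_j(k+1)<k\Delta$. Then some mark aimed at $k$, with $r\le T$, satisfies
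$$\Delta-\big(t_j(k+1)-t_j(k)\big)\le\Delta\omega_j+\iota_j . \tag{17}$$

*Proof:* Take $i,s$ from (P). Put $\sigma=\sigma(z^i_s)$ and
$$r^*=s-\sigma+(k-1)\Delta\in[s-2\Delta,\ s-\Delta].$$
Let $-3\Delta\le\theta\le0$. Since $3a\Delta\le1$, the vector $\mathrm e^{-a(\sigma+\theta)}z_i(s+\theta)$ is within $2\mathrm e\rho_j<5.5\rho_j$ of $(1,W_j(\sigma+\theta))$. For small $A$, this and (13) imply
$$|c_i(s+\theta)-\sigma-\theta|\le\iota_j,\qquad|y_i(s+\theta)-W(\sigma+\theta)|\le6.5\rho_j . \tag{18}$$

Let $r$ be the first time in $[s-3\Delta,s]$ at which $c_i=(k-1)\Delta$. By (18), it exists and $|r-r^*|\le\iota_j$. As $\iota_j\le\varepsilon\Delta/4$, (18) also shows that $(i,r)$ is a mark aimed at $k$. We have $t_j(k+1)\ge s\ge r+\Delta-\iota_j$ and $t_j(k+1)\ge t_j(k)$. So the left side of (17) is at most
$$\min\{\Delta,\ t_j(k)-r+\iota_j\}\le\Delta\vartheta_j+\iota_j .$$

It remains to show that $\omega_j=\vartheta_j$. For small $A$ we have $\iota_j\sup|W'|\le\rho_j/2$, so (18) gives
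$$\big|y_i(r+v)-W\big((k-1)\Delta+v\big)\big|\le7\rho_j,\qquad0\le v\le\Delta/2 .$$
Between consecutive nodes, $W$ interpolates with the profile $\Omega$. Also $\Omega(\vartheta/2)\ge\vartheta^2/2$ for $\vartheta\in[0,1]$. Thus, at every level $l<j$ where the mark made a guess,
$$|\widehat W_l-W(k\Delta)|\le28\rho_j/\vartheta_l^2 .$$
By (13),
$$0\le W(k\Delta)-W_l(k\Delta)-b_l\xi_{k,l}\le qb_{l+1}\le b_l/4 .$$
A wrong guess therefore forces $|\widehat W_l-W(k\Delta)|\ge b_l/4$, and hence
$$\vartheta_l^2\le112\rho_j/b_l=\varepsilon^2\eta^{\,j-1-l}.$$
Since $\eta\le1/4$, this gives the condition for $\omega_j=\vartheta_j$. ∎

*Proof of Theorem 4.1:* All recorded times are less than $T$. By Lemma 4.6, every $k$ with $T/\Delta\le k<F_j$ has its own mark, so (16) bounds $F_j$ at every stage. Each step increases some $F_j$. The procedure therefore stops, with (I) valid at $t=T$.

Fix a level $j$. Let $k_0$ be the largest $k<F_j$ with $t_j(k+1)\ge k\Delta$. It exists because $F_j\Delta\ge T>0$ and $k=0$ qualifies. Telescoping and using (17),
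$$\begin{aligned}F_j\Delta-T&\le F_j\Delta-t_j(F_j)\\
&\le\Delta+\sum_{k_0<k<F_j}\big[\Delta-t_j(k+1)+t_j(k)\big]\\
&\le\Delta+\sum_{\text{marks with }r\le T}(\Delta\omega_j+\iota_j).\end{aligned}$$
Sum over $j$, and use $F_j\ge F_J$, Lemma 4.5 and (16):
$$J(F_J\Delta-T-\Delta)\le\Big(\frac{1+2\varepsilon}{1-\varepsilon}+\varepsilon\Big)\Delta M\le KmT .$$
The choice of $J$ now gives $(F_J+1)\Delta\le T+d$.

Apply Lemma 4.4 to level $J$ at time $T$, once with value $0$ and once with value $1$. The two resulting plants produce the same $\hat x(T)$. Their states at time $T+d$ are at distance $\mathrm e^{a(T+d)}b_J$. Hence $\mathcal E(T)\ge\frac12A\,\mathrm e^{aT}\eta^J$, which gives (12) with $c_0=A\eta/2$. ∎

**Corollary 4.7.** Let $n\ge2$. For all $L,d,\delta>0$, the lower bound in (1) holds, and
$$\frac{Ld}{29(1+\Lambda)}\le m^*\le3+\frac{7Ld}{1+\Lambda}. \tag{19}$$
As $L\delta\to0$, $m^*=(1+o(1))Ld/\Lambda+O(1)$, uniformly in $d$.

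*Proof:* By (12), a predictor must satisfy $a(d-2\Delta)<Km\ln(1/\eta)$. This inequality is trivially true when $d\le2\Delta$. Since $K/(1-\varepsilon)\le1+7\varepsilon$ for $\varepsilon\le1/20$,
$$Ld<\tfrac23+m(1+7/q)\ln(1/\eta).$$
Take $q=\lceil\Lambda\rceil+20$. Then $\ln(1/\eta)\le\Lambda+4\ln q+7.5\le1.1q$, so
$$Ld<\tfrac23+m(\Lambda+4\ln q+15.2).$$
This proves the lower bound in (1), which implies the one in (19). The upper bound in (19) follows from Lemma 2.4 when $\Lambda\le6$. When $\Lambda\ge6$ it follows from Corollary 3.3, because $\Lambda-\ln(\Lambda+1)-3\ge(1+\Lambda)/7$. The last assertion follows from (1). ∎

**Remark 4.8.** The obstruction also occurs among stabilizable plants. If $p=n$, adding $Lu$ to $f_\xi$ changes nothing in the proof. The feedback $u=-2x$ then stabilizes the plant without input delay exponentially, by Halanay's inequality. The theorem concerns prediction, however. It says nothing about controllers that stabilize without predicting.

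## V. Stabilization by State and Output Feedback

We use the stabilizability and observer hypotheses of [1, Section V].

**Assumption 5.1.** There is a locally Lipschitz $\alpha$ with $\alpha(0)=0$ such that $\dot x(t)=f(x_t,\alpha(x(t)+\mu(t)))$ is input-to-state stable (ISS) with input $\mu$.

**Assumption 5.2.** For the undelayed output $H(x(t))$, system (2) has an observer $\dot{\hat z}(t)=F(\hat z_t,u(t-d),H(x(t)))$ with $\|\hat z(t)-x(t)\|\le\beta(\|\hat z_0-x_0\|_c,t)$ for every input, where $\beta\in\mathcal{KL}$.

Below, global asymptotic stability means that the plant and controller states are bounded by a $\mathcal{KL}$ function of the initial data and time.

**Theorem 5.3.** Let $f\in\mathcal F$ satisfy Assumption 5.1.

1. The feedback $u=\alpha(z_m)$, with the relay of Theorem 3.1 and $\zeta_0=x$, makes (2) globally asymptotically stable.
2. Suppose that Assumption 5.2 also holds and only $y(t)=H(x(t-\tau))$ is measured. Design the relay for the delay $d+\tau$, drive it by $\dot\zeta_0(t)=F(\zeta^0_t,u(t-d-\tau),y(t))$, and switch the controller on at $t=\tau$. Then the same conclusion holds.

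*Proof:* In the first case, (8) holds with $\nu=0$ on the interval of existence, whatever the input. By (3), the initial error is bounded linearly by the initial data. For $t\ge d$,
$$\dot x(t)=f\big(x_t,\alpha(x(t)+e(t-d))\big).$$
ISS bounds $x$, and hence $z_m(t)=x(t+d)+e(t)$, so solutions are global. An ISS system driven by an input with a $\mathcal{KL}$ bound has a $\mathcal{KL}$ bound itself [1, Lemma 2.9]. By (9)–(11), each running station differs from a shift of $x$ by at most a constant times the quantity $E$ of its cycle. Loading and idle values are bounded combinations of recent station values, values of $z_m$ and, in the first cycle, initial data. So the controller states also have a $\mathcal{KL}$ bound.

In the second case, $x(t-\tau)$ solves (2) with delay $d+\tau$ for $t\ge\tau$. Apply (8) to it, with $\nu$ equal to the observer error and time counted from $\tau$. If $r$ is the initial observer error, the supremum in (8) is at most $\mathrm e^{-\lambda t/2}\beta(r,0)+\beta(r,t/2)$. Thus $e$ has a $\mathcal{KL}$ bound, and the same argument applies. ∎

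## VI. Comparison of the Numbers of Predictors

Let $L=1$ and $d=100$. Theorem 3.1 of [1] prescribes $401$ copies, and the chain of Lemma 2.4 uses $101$, whatever the state delay. Condition (6) gives the following counts.

| State delay $\delta$ | Step $h$ | Copies $m$ |
|---|---|---|
| $10^{-2}$ | $0.08$ | $59$ |
| $10^{-4}$ | $0.002$ | $20$ |
| $10^{-8}$ | $4\cdot10^{-7}$ | $10$ |
| none | sufficiently small | $3$ |

The saving has a price. The relay reads its delay lines at $N$ points, its gain is $1/\delta$, and the constant $C$ in (8) can be very large. The additive constants in the lower bound were not optimized, and they are still significant at these values of $\delta$.

**Remark 6.1.** Theorem 3.4 of [1], whose proof is omitted there, proposes the gain $L+\epsilon$ and the count $m>(L+\epsilon)^2d$ for any $\epsilon\in(0,1)$. For small $L$ this count can fall below (19), and it does not hold as stated. Take $\dot x=Lx+Lu(t-d)$, $\alpha(x)=-2x$, $L=\epsilon=10^{-3}$ and $d=2\cdot10^5$. The count permits $m=1$, but the error equation $\dot e(t)=Le(t)-2Le(t-d)$ has a real characteristic root above $L/2$.

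## VII. Conclusion

For globally Lipschitz retarded systems of dimension at least two, uniform prediction by a deterministic causal scheme requires a number of real-time model copies of order $1+Ld/(1+\Lambda)$, and this order is attained. As $L\delta\to0$, a periodic relay is optimal up to a factor $1+o(1)$ and three additional copies. The relay also yields global stabilization under the ISS and observer hypotheses of Section V.

The exact value of $m^*$ is not determined here. In addition, the plants used in the lower bound depend on a whole interval of the past, so that bound does not address the subclass with pointwise state delays.

## Appendix: Proof of Lemma 2.4

Let $m>Ld$, $h=d/m$ and $z_0(t)=\min\{t/h,1\}x(t)$. Following [9], define for $t\ge0$
$$z_j(t)=z_{j-1}(t)+\int_{(t-h)_+}^tf\big(z^j_s,u(s-d+jh)\big)\,\mathrm ds,\qquad j=1,\dots,m,$$
and let $\hat x=z_m$. By (3), $\|x\|\le \mathrm e^{Ld}\|\psi\|_c$ on $[-\delta,d]$. The errors $e_j(t)=z_j(t)-x(t+jh)$, $j\ge1$, obey the same bound on $[-\delta,0]$. So does $e_0$ on $[0,h]$, and $e_0$ vanishes afterwards. For $j\ge1$ and $t\ge0$,
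$$\|e_j(t)\|\le\|e_{j-1}(t)\|+L\int_{(t-h)_+}^t\|e^j_s\|_c\,\mathrm ds+2\mathrm e^{Ld}\|\psi\|_c\mathbf 1_{\{t<h\}} .$$
Choose $\lambda>0$ with $Lh\,\mathrm e^{\lambda(h+\delta)}<1$. Multiply by $\mathrm e^{\lambda t}$, take suprema over bounded intervals, and absorb the integral term. Induction on $j$ gives $\|e_j(t)\|\le C\mathrm e^{-\lambda t}\|\psi\|_c$, with $C$ independent of $f$ and $u$. ∎
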